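# LAGRANGIAN-PPA WITHOUT A STEP SIZE RESTRICTION: SPECTRAL COMPLEXITY BOUNDS FOR LINEARLY CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many proximal subproblems $\min\{\theta(x)+\frac r2\|x-a\|^2\mid x\in\mathcal X\}$ are needed to solve $\min\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b),\ x\in\mathcal X\}$. The Lagrangian-PPA methods of You, Fu and He require proximal parameters with $rs\ge\frac12\|A^TA\|$. We give a prediction-correction method which accepts all $r,s>0$ and keeps the ergodic $O(1/\epsilon)$ iteration bound, each singular value that violates the old restriction adding only a logarithmic term. Its correction step solves a convex program whose size depends only on the iteration counter. Suppose that a saddle point satisfies known bounds $\|x^*\|\le D_x$ and $\|\lambda^*\|\le D_\lambda$. Then the method finds an $\epsilon$-solution with $O(1+N)$ subproblems and matrix-vector products, where $N$ solves $\sum_i\ln_+\big(\sigma_i(A)D_xD_\lambda/(N\epsilon)\big)=N$. For equality constraints, and for every $A$ whose null space has dimension at least $2N/55+2$, this number of subproblems is optimal among deterministic methods up to an absolute constant.

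**Key words:** *convex optimization, proximal point algorithm, prediction-correction methods, inscribed ellipsoids, oracle complexity*

**Mathematics Subject Classification:** *90C25, 90C60*

## 1 Introduction

Throughout, $\theta:\Re^n\to\Re$ is convex, $\mathcal X\subset\Re^n$ is nonempty, closed and convex, $A\in\Re^{m\times n}$ is nonzero and $b\in\Re^m$. The problem of interest is

$$\min\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b),\ x\in\mathcal X\}.\tag{1.1}$$

As in You, Fu and He [21], we reach $\theta$ and $\mathcal X$ through the subproblem

$$\min\Big\{\theta(x)+\frac r2\|x-a\|^2\ \Big|\ x\in\mathcal X\Big\},\qquad a\in\Re^n,\ r>0.\tag{1.2}$$

In the applications of [21], one such subproblem costs a spectral decomposition and dominates the rest of an iteration. It is therefore natural to ask how few of them suffice.

Put $\Lambda=\Re^m$ for equality constraints and $\Lambda=\Re^m_+$ for inequality constraints. Let $L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$ and

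$$u=\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad F(u)=\begin{pmatrix}-A^T\lambda\\ Ax-b\end{pmatrix},\qquad \Omega=\mathcal X\times\Lambda .$$

The saddle points of $L$ on $\Omega$ are the solutions of the mixed variational inequality

$$u^*\in\Omega,\quad \theta(x)-\theta(x^*)+(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega .$$

Since the linear part of $F$ is skew-symmetric,

$$(u-v)^T(F(u)-F(v))=0,\quad\forall u,v\in\Re^{n+m}.\tag{1.3}$$

For $D_x,D_\lambda>0$, let $\mathcal P(A,D_x,D_\lambda)$ be the class of problems (1.1) with the matrix $A$ which have a saddle point with $\|x^*\|\le D_x$ and $\|\lambda^*\|\le D_\lambda$. We call $\bar x\in\mathcal X$ an *$\epsilon$-solution* if

$$\theta(\bar x)-\theta(x^*)\le\epsilon\qquad\text{and}\qquad D_\lambda\|P_\Lambda(b-A\bar x)\|\le\epsilon,\tag{1.4}$$

where $P_\Lambda$ is the projection onto $\Lambda$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of $A$, and write $\ln_+y=\ln\max\{1,y\}$. Define

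$$\kappa_i=\frac{\sigma_iD_xD_\lambda}{\epsilon},\qquad\text{and let } N>0 \text{ solve}\qquad \sum_i\ln_+\frac{\kappa_i}{N}=N.\tag{1.5}$$

The sum is continuous and nonincreasing in $N$, and it tends to infinity as $N\to0$. Hence the solution exists and is unique. We prove three results.

1. For arbitrary proximal parameters $r,s>0$, the method of Section 4 reaches a prescribed ergodic gap $\epsilon$ on a given compact convex set within
$$1+\frac{5D^2}{\epsilon}+10\sum_i\ln_+\frac{\sigma_i^2}{2rs}$$
iterations. Here $D$ is the radius of the set about the starting point, in the norm weighted by $r$ and $s$ (Theorem 5.1).
2. On $\mathcal P(A,D_x,D_\lambda)$, suitable parameters give an $\epsilon$-solution with at most $1+40N$ subproblems. If only $D_x$, $D_\lambda$ and $\epsilon$ are known, and $A$ is available through matrix-vector products, then $164\max\{1,N\}$ subproblems suffice (Theorem 5.2).
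3. For equality constraints, no deterministic method solves every problem of the class with $T$ subproblems when $1\le T\le\min\{N/55,\ \frac12\dim\ker A-1\}$. This holds for each individual matrix $A$, even if the method knows it completely (Theorem 6.2).

One always has $N\le\kappa_1$, the order of the classical bound, and $N$ can be far smaller. For example, $N\le(\|A\|_FD_xD_\lambda/\epsilon)^{2/3}$ for every $A$, and $N\le\sqrt{\kappa_1}$ if $\sigma_i\le\sigma_1/i$. These results count subproblems and products. The correction step needs considerably more arithmetic than that of [21] (see Remark 4.4).

Section 2 discusses earlier methods and explains the motivation. The predictor is studied in Section 3 and the corrector in Section 4. Section 5 contains the iteration bounds, and Section 6 the lower bound.

## 2 Preliminaries of PPA-Type Methods and the Motivation

The customized proximal point algorithm (PPA) of [5, 9] requires $rs>\|A^TA\|$. The factor can be lowered to $3/4$, which is tight for that iteration; see [8, 13]. You, Fu and He [21] compute a predictor $\tilde u^k$ by one proximal step on $L$ in $x$ followed by one in $\lambda$. With

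$$H=\begin{pmatrix}rI_n&0\\0&sI_m\end{pmatrix},\qquad M=\begin{pmatrix}I_n&\frac1rA^T\\0&I_m\end{pmatrix},\qquad \|u\|_H=\sqrt{u^THu},$$

they correct it by

$$u^{k+1}=u^k-\gamma\,\frac{(u^k-\tilde u^k)^THM(u^k-\tilde u^k)}{\|M(u^k-\tilde u^k)\|_H^2}\,M(u^k-\tilde u^k),\qquad\gamma\in[1,2).\tag{2.1}$$

They prove Fejér monotonicity in the $H$-norm and an ergodic $O(1/t)$ rate under the condition

$$rs\ge\tfrac12\|A^TA\|.\tag{2.2}$$

Under such a condition, a single large singular value slows down every direction.

**Example 2.1.** Take $\theta=0$, $\mathcal X=\Re^2$, $A=\operatorname{diag}(\sigma_1,\sigma_2)$ and the constraint $Ax=(0,\sigma_2D_x)^T$, with $\kappa_2=2$ and $\kappa_1\ge3$. Run (2.1) from $u^0=0$ under (2.2), and put $\beta=\sigma_2/\sqrt{rs}\le2\sqrt2/\kappa_1<1$. The first coordinates of $x$ and $\lambda$ stay zero, so

$$\|u^k-\tilde u^k\|_H\le\beta(1+\beta)\|u^k-u^*\|_H\le2\beta\sqrt rD_x .$$

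The Cauchy–Schwarz inequality gives $\|u^{k+1}-u^k\|_H\le2\|u^k-\tilde u^k\|_H$. Hence all points produced in $t$ iterations, and their averages, have $|x_2|\le4\beta tD_x$. An $\epsilon$-solution has $x_2\ge D_x/2$, which forces $t\ge\kappa_1/23$. In contrast, $N\le\max\{2,\ln\kappa_1\}$.

Several methods work without a condition like (2.2). Examples are the projection methods of [1, 7], the balanced augmented Lagrangian method [10] and the auto-conditioned method [12]. Their known guarantees on $\mathcal P(A,D_x,D_\lambda)$ do not improve on $O(\kappa_1)$. For first-order methods and the worst matrix of a given norm, this order is optimal [16].

More is known in special settings. For linear equations, conjugate gradients are insensitive to a few outlying eigenvalues [2]. Karmarkar, O'Carroll and Sidford [11] bound the number of matrix-vector products for Euclidean composite games by Schatten norms, with order $\epsilon^{-2/3}$ up to logarithms for the Frobenius norm. Their model does not charge for access to the convex terms. For few constraints, a cutting plane method can be applied to the multipliers [15] or nested with a first-order method [20], and nesting multiplies the two iteration counts. Other combinations of cutting planes with gradient steps appear in [3, 17]. To our knowledge, neither an additive bound on the number of subproblems (1.2) nor a matching lower bound for a prescribed matrix was known.

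Our starting point is that (2.1) is a relaxed projection onto one half-space, which is then discarded. We keep all the half-spaces and fit an ellipsoid inside them. The shape of the ellipsoid adapts to the large singular values, and this adaptation is paid for only once.

The construction borrows several ideas. Inscribed ellipsoids are due to Tarasov, Khachiyan and Erlikh [18], and Lemma 4.2 is a variant of their volume inequality. Our potential is twice a Kullback–Leibler divergence between Gaussian distributions, as in confidence-weighted learning [6]. Log-determinant mistake bounds appear in [4]. The stopping test is an accuracy certificate in the sense of [14].

## 3 Predictor via Parallel Lagrangian-PPA

For $u^k\in\Re^{n+m}$ and any $r,s>0$, we take both proximal steps from the same point:

$$\tilde x^k=\operatorname{Argmin}\Big\{\theta(x)+\frac r2\Big\|x-\Big[x^k+\frac1rA^T\lambda^k\Big]\Big\|^2\ \Big|\ x\in\mathcal X\Big\},\tag{3.1a}$$

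$$\tilde\lambda^k=P_\Lambda\Big[\lambda^k-\frac1s(Ax^k-b)\Big].\tag{3.1b}$$

These are the first halves of the primal-dual and the dual-primal predictors of [21]. The resulting half-space is of the type used in [1, 7]. Define

$$Q=\begin{pmatrix}rI_n&A^T\\-A&sI_m\end{pmatrix},\qquad \varphi_k(u)=(\tilde u^k-u)^TQ(u^k-\tilde u^k).$$

**Lemma 3.1.** *The predictor (3.1) satisfies $\tilde u^k\in\Omega$ and*

$$\theta(\tilde x^k)-\theta(x)+(\tilde u^k-u)^TF(u)\le\varphi_k(u),\quad\forall u\in\Omega.\tag{3.2}$$

*Proof.* For $u\in\Omega$, the optimality conditions of (3.1) read

$$\theta(x)-\theta(\tilde x^k)+(x-\tilde x^k)^T\{-A^T\lambda^k+r(\tilde x^k-x^k)\}\ge0,$$

$$(\lambda-\tilde\lambda^k)^T\{Ax^k-b+s(\tilde\lambda^k-\lambda^k)\}\ge0 .$$

The two vectors in braces are the blocks of $F(\tilde u^k)-Q(u^k-\tilde u^k)$. Adding the inequalities and using (1.3) gives (3.2). □

Fix an accuracy $\epsilon>0$ and a starting point $u^0$. We use the scaled quantities

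$$z(u)=\frac{1}{\sqrt\epsilon}H^{1/2}(u-u^0),\qquad z^k=z(u^k),\qquad w^k=H^{-1/2}Q(u^k-\tilde u^k).$$

The following matrix appears only in the analysis:

$$G=\begin{pmatrix}I_n+\frac1{rs}A^TA&0\\0&I_m+\frac1{rs}AA^T\end{pmatrix}.$$

**Lemma 3.2.** *If $\varphi_k(u)>\epsilon$, then $w^k\neq0$ and*

$$(w^k)^T(z^k-z(u))\ge2\|w^k\|_{G^{-1}}.\tag{3.3}$$

*Proof.* If $w^k=0$, then $\varphi_k$ vanishes identically, contrary to the assumption. Block multiplication gives $Q+Q^T=2H$ and $QH^{-1}Q^T=H^{1/2}GH^{1/2}$. Therefore

$$(u^k-\tilde u^k)^TQ(u^k-\tilde u^k)=\|u^k-\tilde u^k\|_H^2=\|w^k\|_{G^{-1}}^2,$$

and so

$$\varphi_k(u)=\sqrt\epsilon\,(w^k)^T(z^k-z(u))-\|w^k\|^2_{G^{-1}} .$$

Now (3.3) follows from $\epsilon+\|w^k\|_{G^{-1}}^2\ge2\sqrt\epsilon\,\|w^k\|_{G^{-1}}$. □

## 4 Lagrangian-PPA Based Ellipsoidal Correction Method

For $k\ge0$, let $\mathcal E_k$ be the set of pairs $(z,S)$, with $z\in\Re^{n+m}$ and $S$ symmetric positive definite, such that

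$$(w^j)^T(z^j-z)\ge\|w^j\|_S,\qquad j=0,\dots,k-1.\tag{4.1}$$

Geometrically, the ellipsoid $\{z+S^{1/2}\xi\mid\|\xi\|\le1\}$ lies in each of the half-spaces $\{y\mid (w^j)^T(z^j-y)\ge0\}$. Define

$$\Psi(z,S)=\|z\|^2+\operatorname{tr}(S-I)-\ln\det S,\qquad\psi_k=\inf_{\mathcal E_k}\Psi .$$

Since $y-1-\ln y\ge0$ for $y>0$, we have $\Psi\ge0$ and $\psi_0=\Psi(0,I)=0$.

Let $\mathcal D\subset\Re^{n+m}$ be a nonempty compact convex set, on which the gap will be measured. Put

$$D=\max_{u\in\mathcal D}\|u-u^0\|_H,\qquad\Xi=\sum_i\ln_+\frac{\sigma_i^2}{2rs}.$$

**The method.** Start with $(z^0,S_0)=(0,I)$. For $k=0,1,\dots$, perform three steps.

*Prediction.* Set $u^k=u^0+\sqrt\epsilon H^{-1/2}z^k$. Compute $\tilde u^k$ by (3.1), and then $w^k$.

*Test.* Look for weights $\alpha_0,\dots,\alpha_k\ge0$ with sum one such that

$$\max_{u\in\mathcal D}\sum_{j=0}^k\alpha_j\varphi_j(u)\le\epsilon.\tag{4.2}$$

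If they exist, stop and return $\bar u=\sum_{j=0}^k\alpha_j\tilde u^j$.

*Correction.* Otherwise choose $(z^{k+1},S_{k+1})\in\mathcal E_{k+1}$ with

$$\Psi(z^{k+1},S_{k+1})\le\psi_{k+1}+\tfrac1{30}.\tag{4.3}$$

We first show that the correction is well defined and that the potential stays bounded while the method runs.

**Lemma 4.1.** *If the test fails at iteration $k$, then $w^0,\dots,w^k$ are nonzero, $\mathcal E_{k+1}$ is nonempty, and*

$$\psi_{k+1}\le\frac{D^2}{\epsilon}+2\Xi.\tag{4.4}$$

*Proof.* The functions $\varphi_j$ are affine and $\mathcal D$ is compact and convex. By the minimax theorem, failure of the test gives a point $u\in\mathcal D$ with $\varphi_j(u)>\epsilon$ for all $j\le k$. Lemma 3.2 applies to each of these indices.

Form $S_*$ from $G$ by keeping the eigenvectors and replacing each eigenvalue $g$ by $\min\{1,4/g\}$. Then $S_*\preceq4G^{-1}$, so (3.3) shows that $(z(u),S_*)\in\mathcal E_{k+1}$. Moreover, $\|z(u)\|^2\le D^2/\epsilon$ and $\operatorname{tr}(S_*-I)\le0$.

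The eigenvalues of $G$ other than $1$ are the numbers $1+\sigma_i^2/(rs)$, each taken twice. Since $(1+y)/4\le\max\{1,y/2\}$ for $y\ge0$,

$$-\ln\det S_*=2\sum_i\ln_+\frac{1+\sigma_i^2/(rs)}{4}\le2\Xi .$$

Adding the three estimates proves (4.4). □

The next lemma combines two admissible ellipsoids with well separated centers. Its gain does not depend on the dimension.

**Lemma 4.2.** *Let $(z,S),(z',S')\in\mathcal E_k$ and $\|z-z'\|_{(S')^{-1}}\ge1$. Then there is $(\hat z,\hat S)\in\mathcal E_k$ with*

$$\Psi(\hat z,\hat S)\le\frac12\Psi(z,S)+\frac12\Psi(z',S')-\ln\frac98.\tag{4.5}$$

*Proof.* Diagonalize the two matrices by a congruence, so that $S'=CC^T$ and $S=C\Gamma^2C^T$ with $\Gamma$ positive and diagonal. With $B=C\Gamma^{1/2}$, this becomes

$$S=B\Gamma B^T,\qquad S'=B\Gamma^{-1}B^T .$$

Put

$$\hat z=\frac{z+z'}2,\qquad d=\frac{z-z'}2,\qquad \hat S=\frac78BB^T+\frac1{16}(S+S')+\frac34dd^T .$$

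*Feasibility.* Fix $j<k$ and write $w=w^j$, $\mu=w^T(z^j-z)$ and $\mu'=w^T(z^j-z')$. By (4.1), $\mu\ge\|w\|_S$ and $\mu'\ge\|w\|_{S'}$. We also have $w^Td=(\mu'-\mu)/2$ and

$$w^TBB^Tw=(\Gamma^{1/2}B^Tw)^T(\Gamma^{-1/2}B^Tw)\le\|w\|_S\|w\|_{S'}\le\mu\mu' .$$

Consequently

$$\|w\|_{\hat S}^2\le\frac78\mu\mu'+\frac{\mu^2+\mu'^2}{16}+\frac3{16}(\mu-\mu')^2=\Big(\frac{\mu+\mu'}2\Big)^2 .$$

Since $(\mu+\mu')/2=w^T(z^j-\hat z)$ is nonnegative, $(\hat z,\hat S)$ belongs to $\mathcal E_k$.

*The quadratic terms.* From $2I\preceq\Gamma+\Gamma^{-1}$ we get $BB^T\preceq\frac12(S+S')$. Also $\|\hat z\|^2=\frac12\|z\|^2+\frac12\|z'\|^2-\|d\|^2$. Hence

$$\|\hat z\|^2+\operatorname{tr}\hat S\le\frac12\big(\|z\|^2+\operatorname{tr}S\big)+\frac12\big(\|z'\|^2+\operatorname{tr}S'\big).\tag{4.6}$$

*The determinant.* Let $h=B^{-1}d$, and let $\gamma$ be the largest diagonal entry of $\Gamma$. The assumption says that $h^T\Gamma h\ge1/4$, so $\|h\|^2\ge1/(4\gamma)$. We have

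$$B^{-1}\hat SB^{-T}=W+\frac34hh^T,\qquad W=\frac78I+\frac1{16}(\Gamma+\Gamma^{-1}).$$

The matrix $W$ is diagonal, with entries $W_{ii}\ge1$. Therefore

$$\det\Big(W+\frac34hh^T\Big)=\prod_iW_{ii}+\frac34\sum_ih_i^2\prod_{l\ne i}W_{ll}\ \ge\ \frac78+\frac{\gamma+\gamma^{-1}}{16}+\frac3{16\gamma}.$$

The right hand side equals $\frac78+\frac\gamma{16}+\frac1{4\gamma}$, which is at least $\frac98$. Since $(\det B)^2=\sqrt{\det S\,\det S'}$, we obtain

$$\ln\det\hat S\ge\frac12\ln\det S+\frac12\ln\det S'+\ln\frac98 .$$

Together with (4.6), this is (4.5). □

**Theorem 4.3.** *If the test fails at iteration $k$, then $\psi_{k+1}\ge\psi_k+\frac15$.*

*Proof.* Take any $(z',S')\in\mathcal E_{k+1}\subset\mathcal E_k$. The newest constraint and the Cauchy–Schwarz inequality give

$$\|w^k\|_{S'}\le(w^k)^T(z^k-z')\le\|w^k\|_{S'}\,\|z^k-z'\|_{(S')^{-1}} .$$

As $w^k\ne0$, Lemma 4.2 applies to $(z^k,S_k)$ and $(z',S')$. Using $\Psi(z^k,S_k)\le\psi_k+\frac1{30}$, we find

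$$\psi_k\le\frac12\Big(\psi_k+\frac1{30}\Big)+\frac12\Psi(z',S')-\ln\frac98 .$$

Thus $\Psi(z',S')\ge\psi_k+2\ln\frac98-\frac1{30}>\psi_k+\frac15$. Taking the infimum over $\mathcal E_{k+1}$ finishes the proof. □

**Remark 4.4.** An iteration uses one subproblem (1.2), one projection onto $\Lambda$, two products with $A$ and two with $A^T$.

The correction can be confined to the span $V$ of $w^0,\dots,w^k$. Indeed, replacing $(z,S)$ by $(P_Vz,\ P_VSP_V+I-P_V)$ preserves (4.1), and by Fischer's determinant inequality it does not increase $\Psi$. In an orthonormal basis of $V$, and with $S=E^2$, the correction problem is, up to an additive constant,

$$\min\big\{\|z\|^2+\|E\|_F^2-2\ln\det E\ \big|\ E\succ0,\ \ \|Ew^j\|\le(w^j)^T(z^j-z),\ j\le k\big\}.$$

This convex program has $O((k+1)^2)$ variables, and absolute accuracy $1/30$ is enough. When $\mathcal D$ is a product of two balls, as in Theorem 5.2, the test is a second-order cone program in the $k+1$ weights. Apart from these two programs and the operations listed first, an iteration needs $O((k+1)(n+m))$ arithmetic operations.

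## 5 Iteration Complexity in an Ergodic Sense

**Theorem 5.1.** *Let $r,s,\epsilon>0$ be arbitrary, and let $\mathcal D$ be nonempty, compact and convex. The method stops after at most*

$$1+\frac{5D^2}{\epsilon}+10\sum_i\ln_+\frac{\sigma_i^2}{2rs}\tag{5.1}$$

*predictions. Its output satisfies $\bar u\in\Omega$ and*

$$\theta(\bar x)-\theta(x)+(\bar u-u)^TF(u)\le\epsilon,\quad\forall u\in\Omega\cap\mathcal D.\tag{5.2}$$

*Proof.* Suppose that the first $t\ge1$ tests fail. Theorem 4.3 and Lemma 4.1 give

$$\frac t5\le\psi_t\le\frac{D^2}\epsilon+2\Xi,$$

which proves (5.1). The output lies in $\Omega$ because $\Omega$ is convex. To obtain (5.2), average the inequalities (3.2) with the weights $\alpha_j$, and use the convexity of $\theta$ and (4.2). □

The sum in (5.1) vanishes exactly when (2.2) holds. For fixed $r$ and $s$ it does not depend on $\epsilon$, so a violation of (2.2) costs a fixed number of iterations. We now balance the two terms. For $\tau>0$, take

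$$u^0=0,\qquad\mathcal D=\{u\mid\|x\|\le D_x,\ \|\lambda\|\le2D_\lambda\},\qquad r=\frac{2\tau\epsilon}{D_x^2},\qquad s=\frac{\tau\epsilon}{2D_\lambda^2}.\tag{5.3}$$

**Theorem 5.2.** *Let the problem belong to $\mathcal P(A,D_x,D_\lambda)$, with equality or inequality constraints.*

*(i) With (5.3) and $\tau=N$, the method returns an $\epsilon$-solution after at most $1+40N$ predictions.*

*(ii) Run the method with (5.3) for $\tau=1,2,4,\dots$, abandoning a run if it has not stopped after $41\tau$ predictions. This procedure needs no information on the singular values. It returns an $\epsilon$-solution after at most $164\max\{1,N\}$ predictions in total.*

*Proof.* We first check that the output is an $\epsilon$-solution for every $\tau$. The left hand side of (5.2) equals $L(\bar x,\lambda)-L(x,\bar\lambda)$. Take $x=x^*$, note that $L(x^*,\bar\lambda)\le\theta(x^*)$, and maximize over $\lambda\in\Lambda$ with $\|\lambda\|\le2D_\lambda$. With $\rho=\|P_\Lambda(b-A\bar x)\|$, this gives

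$$\theta(\bar x)-\theta(x^*)+2D_\lambda\rho\le\epsilon .$$

The saddle point inequality $L(\bar x,\lambda^*)\ge\theta(x^*)$ gives $\theta(\bar x)-\theta(x^*)\ge-D_\lambda\rho$. These two inequalities imply (1.4).

Under (5.3), $D^2=4\tau\epsilon$ and $\sigma_i^2/(rs)=\kappa_i^2/\tau^2$. If $\tau\ge N$, then (1.5) yields

$$\Xi\le2\sum_i\ln_+\frac{\kappa_i}\tau\le2N\le2\tau .$$

Hence (5.1) is at most $1+40\tau$, which proves (i).

In (ii), the procedure therefore ends no later than at the first value $\tau\ge N$. This value is at most $2\max\{1,N\}$, and the runs up to it use fewer than $82\tau$ predictions together. □

**Corollary 5.3.** *The number $N$ in Theorem 5.2 satisfies $N\le\kappa_1$ and the following bounds, where $\kappa_i=0$ for $i>\operatorname{rank}A$.*

*(i) $N\le\max\{1,\ \kappa_{k+1},\ k\ln_+\kappa_1\}$ for every integer $k\ge0$.*

*(ii) $N^{q+1}\le\frac1{eq}\sum_i\kappa_i^q$ for every $q>0$. In particular, $N\le(\|A\|_FD_xD_\lambda/\epsilon)^{2/3}$.*

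*(iii) If $\sigma_i\le\sigma_1i^{-\beta}$ for all $i$, where $\beta>0$, then $N^{\beta+1}\le\beta^\beta\kappa_1$.*

*Proof.* The sum in (1.5) is positive, so $N<\kappa_1$. If $\tau$ is the maximum in (i), then $\sum_i\ln_+(\kappa_i/\tau)\le k\ln_+\kappa_1\le\tau$, and hence $N\le\tau$. For (ii), insert $\ln_+y\le y^q/(eq)$ in (1.5). For (iii), put $K=(\kappa_1/N)^{1/\beta}$. Then

$$N\le\beta\sum_{i\ge1}\ln_+\frac Ki\le\beta\int_0^K\ln\frac Ky\,dy=\beta K .\qquad\square$$

By (i), the $k$ largest singular values can be removed from the $O(1/\epsilon)$ term at an additive price of $O(k\ln_+\kappa_1)$ subproblems. The insensitivity to outliers known for conjugate gradients thus extends, with a logarithmic factor, to nonsmooth objectives and inequality constraints.

## 6 A Matching Lower Bound

This section treats equality constraints. A *deterministic method with $T$ calls* knows $A$, $b$, $D_x$, $D_\lambda$ and $\epsilon$. In call $t$ it chooses $a^t\in\Re^n$ and $r_t>0$ as arbitrary functions of the earlier answers. It receives the solution of (1.2) for $(a,r)=(a^t,r_t)$ and the value of $\theta$ there. After $T$ calls it outputs a point $\bar x$. It has no other access to $\theta$ or $\mathcal X$. All computations with $A$, including factorization and preconditioning, are free.

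We start from a bisection game in the style of Nemirovski and Yudin [15]. That game hides information only from local queries, whereas (1.2) is a global operation. We therefore lift the game into $\ker A$ in such a way that each subproblem, whatever $r_t$ is, advances it by one move. Choosing new directions orthogonal to past queries is a standard device; see [19] for its use with proximal oracles.

Let $R$ be the range of $A^T$. Let $T$ be an integer with $1\le T\le N/55$, and put $\eta=D_x/\sqrt{2T}$.

**Lemma 6.1.** *There is a rule which receives arbitrary vectors $g^1,\dots,g^T\in R$ one at a time and answers $g^t$ with an affine function*

$$\ell_t(g)=(p^t)^Tg-\theta_t,\qquad p^t\in R,$$

*such that the following holds. Put $p^0=p^{T+1}=0$, $\theta_0=\theta_{T+1}=0$, $\ell_{T+1}=0$ and $\delta^t=p^t-p^{t-1}$. Then:*

*(a) $\ell_j(g^t)\le\ell_t(g^t)$ for $1\le t<j\le T+1$;*

*(b) $\big\|\sum_{j=1}^t\nu_j\delta^j\big\|<\eta\|\nu\|$ for every $t\le T+1$ and every nonzero $\nu\in\Re^t$;*

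*(c) there is $\lambda^*$ with $\|\lambda^*\|\le D_\lambda$ and $\ell_t(A^T\lambda^*)<-2\epsilon$ for $1\le t\le T$.*

*Proof.* Write the singular value decomposition as $A=\sum_i\sigma_iq_iv_i^T$. Since $N/T\ge55>e^4$, every index with $\kappa_i>N$ satisfies

$$\Big\lfloor\frac14\ln\frac{\kappa_i}T\Big\rfloor\ge\frac14\ln\frac{\kappa_i}N .$$

By (1.5), the right hand sides sum to $N/4\ge T$. Hence we can choose integers $0\le T_i\le\frac14\ln_+(\kappa_i/T)$ with $\sum_iT_i=T$.

Each index $i$ carries a center $c_i$, a slope $\pi_i$ and a step $h_i$. Initially

$$c_i=0,\qquad\pi_i=\frac\eta3,\qquad h_i=\frac{3\sigma_iD_\lambda}{4\sqrt T}.$$

The current values define the function $f_i(g)=\pi_i\big(|v_i^Tg-c_i|+h_i/3\big)$. Call $i$ available if it has been used fewer than $T_i$ times.

Given $g^t$, use an available index $i$ for which $f_i(g^t)$ is largest. Choose $\xi\in\{-1,1\}$ with $\xi(v_i^Tg^t-c_i)\ge0$, and answer

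$$\ell_t(g)=\pi_i\big(\xi(v_i^Tg-c_i)+h_i/3\big).$$

Then replace $(c_i,\pi_i,h_i)$ by $(c_i-\xi h_i,\ \pi_i/4,\ h_i/4)$.

(a) In terms of the values before an update, the new function $f_i$ is at most

$$\frac{\pi_i}4\Big(|v_i^Tg-c_i|+\frac{13}{12}h_i\Big),$$

which is at most the old one. So every $f_i$ decreases pointwise as the game proceeds. An answer $\ell_j$ with $t<j\le T$ is therefore bounded by the function $f_{i'}$, as it was in round $t$, of an index $i'$ available in that round. The choice of $i$ gives $f_{i'}(g^t)\le f_i(g^t)=\ell_t(g^t)$. The case $j=T+1$ follows from $\ell_t(g^t)>0$.

(b) The vectors $p^t$ belonging to index $i$ are $\pm\frac\eta3v_i,\ \pm\frac\eta{12}v_i,\dots$. Thus $\sum_tp^t(p^t)^T\preceq\frac{16}{15}\cdot\frac{\eta^2}9I$, and

$$\Big\|\sum_j\nu_j\delta^j\Big\|\le\Big\|\sum_j\nu_jp^j\Big\|+\Big\|\sum_j\nu_jp^{j-1}\Big\|\le\frac23\sqrt{\frac{16}{15}}\,\eta\|\nu\|<\eta\|\nu\| .$$

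(c) Let $c_i^*$ be the final centers. At most $T$ of them are nonzero, and summing the steps gives $|c_i^*|\le\sigma_iD_\lambda/\sqrt T$. Hence $\lambda^*=\sum_i(c_i^*/\sigma_i)q_i$ satisfies $\|\lambda^*\|\le D_\lambda$ and $v_i^TA^T\lambda^*=c_i^*$.

Suppose that $\ell_t$ was formed from $(c_i,\pi_i,h_i)$ and $\xi$. The center then moves by $-\xi h_i$, and afterwards by at most $h_i/3$ in total. So $\xi(c_i^*-c_i)\le-\frac23h_i$, and $\ell_t(A^T\lambda^*)\le-\pi_ih_i/3$. The index had been used at most $T_i-1$ times before, and $\kappa_i/T\ge e^{4T_i}$. Therefore

$$\frac{\pi_ih_i}3\ge16^{1-T_i}\frac{\kappa_i\,\epsilon}{12\sqrt2\,T}\ge\frac{e^4}{12\sqrt2}\,\epsilon>2\epsilon .\qquad\square$$

**Theorem 6.2.** *Let $A\ne0$ and $D_x,D_\lambda,\epsilon>0$ be arbitrary, and let $T$ be an integer with*

$$1\le T\le\min\Big\{\frac N{55},\ \frac12\dim\ker A-1\Big\}.$$

*For every deterministic method with $T$ calls, there is a problem in $\mathcal P(A,D_x,D_\lambda)$ with the constraint $Ax=0$ on which the output is not an $\epsilon$-solution. In this problem $\theta$ is linear and $\mathcal X$ is a simplex.*

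*Proof.* **Step 1: construction.** We build the problem while the method runs, together with linear maps $J_t:R\to\Re^n$. Let $J_0g=g$.

In round $t\le T$, the method submits $(a^t,r_t)$. Define $g^t\in R$ by

$$(g^t)^Tg=r_t(a^t)^TJ_{t-1}g,\quad\forall g\in R,\tag{6.1}$$

and pass it to the rule of Lemma 6.1. This determines $\ell_t$ and $\delta^t$. In round $T+1$, let $a^{T+1}=\bar x$ be the output, and recall that $\delta^{T+1}=-p^T$.

In every round, choose a unit vector $e^t\in\ker A$ orthogonal to $e^1,\dots,e^{t-1}$ and to $a^1,\dots,a^t$. This is possible because there are at most $2T+1$ conditions and $\dim\ker A\ge2T+2$. Set

$$\beta_t=\sqrt{\eta^2-\|J_{t-1}\delta^t\|^2},\qquad\Delta^t=J_{t-1}\delta^t+\beta_te^t,\qquad J_tg=J_{t-1}g-\frac{(J_{t-1}\delta^t)^TJ_{t-1}g}{\beta_t}\,e^t .\tag{6.2}$$

We show by induction that $\beta_t$ is real and positive, that $\Delta^1,\dots,\Delta^t$ are mutually orthogonal with length $\eta$, and that they are orthogonal to the range of $J_t$.

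Assume this up to $t-1$. By (6.2), the vectors $\Delta^j-\delta^j$, $j<t$, are triangular combinations of $e^1,\dots,e^{t-1}$ with diagonal coefficients $\beta_j>0$. They therefore span the same space, and this space contains $J_{t-1}\delta^t-\delta^t$. So there is $\nu\in\Re^{t-1}$ with

$$J_{t-1}\delta^t+\sum_{j<t}\nu_j\Delta^j=\delta^t+\sum_{j<t}\nu_j\delta^j .$$

The terms on the left are orthogonal, and Lemma 6.1(b) applies on the right. Hence

$$\|J_{t-1}\delta^t\|^2+\eta^2\|\nu\|^2<\eta^2(1+\|\nu\|^2),$$

which gives $\beta_t>0$. The vector $e^t$ is orthogonal to the range of $J_{t-1}$ and to $\Delta^1,\dots,\Delta^{t-1}$. The other assertions now follow directly from (6.2).

Define

$$y^t=\sum_{j=1}^t\Delta^j,\qquad\mathcal X_t=\operatorname{conv}\{y^1,\dots,y^t\},\qquad\mathcal X=\mathcal X_{T+1},\qquad\theta(x)=\frac1{\eta^2}\sum_{j=1}^{T+1}(\theta_j-\theta_{j-1})(\Delta^j)^Tx .$$

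Then $\theta(y^t)=\theta_t$ and $y^t-p^t\in\ker A$. Both $\mathcal X_t$ and the restriction of $\theta$ to it are determined in round $t$. We answer call $t$ with the minimizer of $\theta(x)+\frac{r_t}2\|x-a^t\|^2$ over $\mathcal X_t$, and with the value of $\theta$ there.

**Step 2: the answers are correct for the final problem.** Fix $t\le T$. The points of $\mathcal X$ are

$$x=\sum_{j=1}^{T+1}\nu_j\Delta^j,\qquad1=\nu_1\ge\nu_2\ge\dots\ge\nu_{T+1}\ge\nu_{T+2}:=0 .$$

By orthogonality, the objective of call $t$ equals, up to a constant,

$$\sum_{j=1}^{T+1}\Big[\frac{r_t\eta^2}2\nu_j^2+\nu_j\big(\theta_j-\theta_{j-1}-r_t(a^t)^T\Delta^j\big)\Big].\tag{6.3}$$

For $j>t$, the vector $\Delta^j-J_{t-1}\delta^j$ lies in the span of $e^t,\dots,e^j$, and is thus orthogonal to $a^t$. By (6.1), $r_t(a^t)^T\Delta^j=(g^t)^T\delta^j$. Summation by parts and Lemma 6.1(a) show that the linear terms of (6.3) with $j>t$ add up to

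$$\sum_{j=t+1}^{T+1}\nu_j\big(\ell_{j-1}(g^t)-\ell_j(g^t)\big)=\sum_{j=t+1}^{T+1}(\nu_j-\nu_{j+1})\big(\ell_t(g^t)-\ell_j(g^t)\big)\ge0 .$$

Setting $\nu_j=0$ for all $j>t$ therefore keeps $x$ in $\mathcal X$ and does not increase (6.3). The unique minimizer over $\mathcal X$ consequently lies in $\mathcal X_t$, and it is the answer that we gave. Since the method is deterministic, it makes the same calls on the final problem and outputs the same $\bar x$.

**Step 3: the output fails.** Let $x^*=y^{T+1}$, and take $\lambda^*$ from Lemma 6.1(c). Then $Ax^*=0$, $\theta(x^*)=0$ and $\|x^*\|=\eta\sqrt{T+1}\le D_x$. At the vertices of $\mathcal X$,

$$L(y^t,\lambda^*)=-\ell_t(A^T\lambda^*),$$

which exceeds $2\epsilon$ for $t\le T$ and is zero for $t=T+1$. Thus $(x^*,\lambda^*)$ is a saddle point, and the problem belongs to $\mathcal P(A,D_x,D_\lambda)$.

If $\bar x\notin\mathcal X$, it is not an $\epsilon$-solution. Otherwise write $\bar x=\sum_j\nu_j\Delta^j$ as above. Then $0=(e^{T+1})^T\bar x=\nu_{T+1}\beta_{T+1}$, so $\bar x\in\mathcal X_T$. As $L(\cdot,\lambda^*)$ is linear,

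$$\theta(\bar x)-\theta(x^*)+D_\lambda\|A\bar x\|\ge L(\bar x,\lambda^*)>2\epsilon .$$

At least one of the inequalities (1.4) is therefore violated. □

**Remark 6.3.** If $\dim\ker A\ge2N/55+2$, Theorems 5.2 and 6.2 show that the least positive number $T^*$ of calls with which a deterministic method solves the equality constrained class satisfies

$$\frac N{55}<T^*\le1+40N .$$

Some assumption on the null space is necessary, since for injective $A$ the equations alone determine $x^*$. If only $\dim\ker A\ge\operatorname{rank}A$ is assumed, Corollary 5.3(i) with $k=\operatorname{rank}A$ shows that the upper bound is still optimal within a factor $O(1+\ln_+\kappa_1)$. We prove no lower bound for randomized methods or for inequality constraints.

**Remark 6.4.** The constraint matrices of the two applications in [21], the nearest correlation matrix problem and matrix completion, satisfy $AA^T=I_m$. Then (1.5) becomes $Ne^{N/m}=\kappa_1$, so $\kappa_1/e\le N\le\kappa_1$ whenever $\kappa_1\le m$. In this range, and under the null space condition above, the order $1/\epsilon$ obtained in [21] is optimal for the class. A better deterministic bound for those two problems must use properties of their particular $\theta$ and $\mathcal X$.
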